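# Directed Orthogonality for General Distortion Measures: Bregman Distances and Radon Norms

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jones and Byrne showed that a distortion given by a pointwise integral obeys directed orthogonality only if it is a Bregman distance, and they noticed that other distortions can obey it too. Here the integral form is dropped. The distortions considered are defined on an open convex subset of $R^n$, $n\ge2$, and are $C^3$ and nondegenerate off the diagonal; on the diagonal only continuity is assumed. For $n\ge3$, every one that obeys directed orthogonality is locally an increasing function of a Bregman distance. The same holds in function spaces, on each finite-dimensional slice. In the plane, provided each one-constraint problem is solvable for an interval of data, there is exactly one further family, given by the Radon norms. The exceptional distortions occur for probability distributions on three letters. They obey the principle of iterated information, but no rescaling makes them obey the triangle equality.

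## I. Introduction

An unknown object $R$ is to be recovered from finitely many linear measurements and a prior estimate $P$. The minimum distance method returns the data-consistent $Q$ for which a distortion $D(Q,P)$ is least. As the data vary, the outputs fill out a family $\boldsymbol T$. *Directed orthogonality* is the requirement that the output also be the member of $\boldsymbol T$ that minimizes $D(R,\cdot)$.

Jones and Byrne [1], following [2], proved that a distortion $\int f(Q(x),P(x))\,dx$ has this property exactly when it is a distance of the type introduced by Bregman [3]. They remarked that the hyperbolic sine of such a distance still has the property. Directed orthogonality only compares values of $D$ and never adds them, so the integral form is foreign to it. We ask for all the distortions that obey it.

The earlier characterizations known to us retain some additive structure. Csiszár [4] derives Bregman distances from transitivity together with a locality axiom. Bec, Le Corre, and Garivier [5] show that cross entropy is the only $C^2$ $f$-divergence with directed orthogonality, and they observe that its square shares the property. Other results [6], [7] start from averages of the distortion.

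There is a second source of examples. For $D(x,y)=\|x-y\|$, directed orthogonality says that Birkhoff orthogonality in the norm is a symmetric relation. By a theorem going back to Blaschke [8], [9], this forces a Euclidean norm in dimension three or more. In the plane it holds for the large family of norms found by Radon [10], [11]. A non-Euclidean norm cannot be rescaled to have a nondegenerate Hessian on the diagonal. The usual Taylor expansion of a divergence [12] would therefore miss these examples, and we assume no differentiability there.

The main difficulty is to decide whether the two sources can be mixed. A Bregman distance has, at each point, a Euclidean norm that varies with the point. Might a distortion have a varying Radon norm instead? Hybrids of this kind do satisfy the first necessary condition, which is Shen's equation for dually flat Finsler metrics [13]. We show that an obstruction of higher order eliminates all of them.

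Section II gives the assumptions and Section III the classification. Section IV treats geometric consequences, and Section V treats function spaces. The two main lemmas are proved in the Appendices.

## II. Directed Orthogonality and General Distortion Measures

Let $C$ be a nonempty open convex subset of $R^n$, $n\ge2$. Its points might be images with $n$ positive pixels, or positive probability distributions on $n+1$ letters. A *distortion* is a function $D:C\times C\to[0,\infty)$.

A set of linear constraints is described by the subspace $V$ on which all of them vanish. A point $x$ is a *solution* for the prior $P$ if it minimizes $D(\cdot,P)$ on $(x+V)\cap C$. Let $\boldsymbol T(P,V)$ be the set of solutions. For a single constraint $g\ne0$ we write $\boldsymbol T(P,g)=\boldsymbol T(P,g^\perp)$.

*Definition:* $D$ is *projective* if, for all $P$ and $V$,
$$D(R,x)\le D(R,T)\quad\text{whenever } x,T\in\boldsymbol T(P,V),\ R\in(x+V)\cap C.\tag{1}$$

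Write $\alpha=\nabla_xD(x,y)$, $\beta=\nabla_yD(x,y)$, and $H=\nabla_x^2D(x,y)$. The symbol $\parallel$ denotes linear dependence.

*Condition 1:* $D$ is continuous, and $D(x,y)=0$ if and only if $x=y$.

*Condition 2:* Off the diagonal, $D$ is $C^3$ and $\beta\ne0$.

*Condition 3:* If $x\ne y$, $v\neq0$, and $\alpha(x,y)\cdot v=0$, then $v\cdot H(x,y)v>0$.

Condition 3 is a form of the condition $f_{yy}>0$ of [1] that survives rescaling. On any line, each critical point of $D(\cdot,P)$ is a strict local minimum, and so is $P$ if it lies on the line. Two such points would have a local maximum between them, so there is at most one. It follows that solutions are unique, that $\alpha(x,y)\cdot(x-y)>0$ for $x\neq y$, and that
$$\boldsymbol T(P,V)=\{P\}\cup\{x\ne P:\alpha(x,P)\perp V\}.\tag{2}$$

*Condition 4:* For every $P$ and $g\neq0$, the data values $\{g\cdot x:x\in\boldsymbol T(P,g)\}$ form an interval.

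This holds, in particular, if solutions always exist.

Two distortions $D$ and $E$ are *equivalent* if, off the diagonal, the gradient of $D$ on $C\times C$ is a positive multiple of that of $E$. Then $D$ is locally an increasing function of $E$, and the two have the same solutions. If the level sets of $E$ are connected, then $D=\varphi\circ E$ for a single increasing $\varphi$. For the distortions $E$ below this is the case when $C=R^n$. It is not so in general: in a long thin rectangle, the pairs at a given large Euclidean distance form several components, which can be rescaled independently.

A *Bregman distance* is
$$B_F(x,y)=F(x)-F(y)-\nabla F(y)\cdot(x-y),$$
where $F$ is $C^4$ with positive definite Hessian $G$. We put $p=\nabla F$. It satisfies Conditions 1–3, and it satisfies Condition 4 exactly when $p(C)$ is convex.

In a normed space, $\xi$ is *Birkhoff orthogonal* to $\eta$ if $\|\xi\|\le\|\xi+t\eta\|$ for all $t$. A *Radon norm* is a norm on the plane for which this relation is symmetric. We call it *regular* if, away from the origin, its square is $C^3$ with positive definite Hessian. The distortion $\|x-y\|$ then satisfies Conditions 1–4.

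## III. Necessary and Sufficient Conditions for Directed Orthogonality, with Examples

For functions of a point $y$ and a vector $\xi$, a prime denotes the derivative in $\xi$. The symbol $\partial_v$ always denotes the derivative with respect to the *point*, in the direction $v$, with all vector arguments held fixed. The following lemma is proved in Appendix I.

*Fundamental Lemma:* Let $D$ be projective and satisfy Conditions 1–3. There are norms $N(y,\cdot)$, $y\in C$, such that for $\xi\ne0$ the functions $N$ and $\ell=NN'$ are jointly $C^2$, the matrix $\ell'$ is positive definite, and the following hold.

a) $\beta(x,y)$ is a negative multiple of $\ell(y,x-y)$.

b) $\ell(y,\xi)\cdot\eta=0$ if and only if $\ell(y,\eta)\cdot\xi=0$. That is, Birkhoff orthogonality is symmetric in each $N(y,\cdot)$.

c) The norms satisfy
$$\partial_\xi\ell(y,\xi)=\nabla_yN(y,\xi)^2.\tag{3}$$

d) For $g\ne0$ there is a unique $w=w(y,g)$ with $\ell(y,w)\parallel g$ and $g\cdot w=1$, and it is $C^2$. Each $\boldsymbol T(P,g)$ is a union of maximal integral curves of $w(\cdot,g)$, each relatively open in it.

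Equation (3) is the equation of dual flatness [13]. With it we build a model for $D$, in analogy with the canonical divergence of information geometry [14]. For $\xi=x-y$ put
$$E(x,y)=\int_0^1(1-t)\,N(y+t\xi,\xi)^2\,dt .\tag{4}$$
Write $\ell_t=\ell(y+t\xi,\xi)$. By (3), the gradient of $N^2$ in the point is $d\ell_t/dt$, and its gradient in $\xi$ is $2\ell_t$. Integration by parts gives
$$\nabla_yE=\int_0^1(1-t)\Big[(1-t)\frac{d\ell_t}{dt}-2\ell_t\Big]dt=-\ell(y,\xi),$$
$$\nabla_xE=\int_0^1(1-t)\Big[t\frac{d\ell_t}{dt}+2\ell_t\Big]dt=\int_0^1\ell_t\,dt.\tag{5}$$
By a), there are a scalar function $\mu>0$ and a vector function $\Gamma$ such that
$$\beta=\mu\nabla_yE,\qquad \alpha=\mu(\nabla_xE+\Gamma).\tag{6}$$
Since $\nabla_yE\ne0$, the first equation shows that $D=\Phi(x,E)$ near any pair off the diagonal. Then $\Gamma=\Phi_x/\Phi_E$, and so
$$\Gamma(x,\cdot)\ \text{is locally constant on the level sets of }E(x,\cdot).\tag{7}$$

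The next lemma, proved in Appendix II, excludes the hybrids.

*Planar Lemma:* In the Fundamental Lemma let $n=2$. Then either every $N(y,\cdot)$ is Euclidean, or $N(y,\cdot)$ does not depend on $y$.

*Theorem 1:* Let $D$ satisfy Conditions 1–4. Then $D$ is projective if and only if

1) $D$ is equivalent to a Bregman distance, or
2) $n=2$ and $D$ is equivalent to $\|x-y\|$ for a regular Radon norm.

For $n\ge3$ the "only if" part holds without Condition 4.

*Proof:* Suppose first that $D$ is projective. We identify $E$, then show that $\alpha\parallel\nabla_xE$, and finally show that $\Gamma=0$.

*Step 1.* A norm on a space of dimension at least three with symmetric Birkhoff orthogonality is Euclidean [8], [9]. By this theorem and the Planar Lemma, there are two cases.

In the first case, $n=2$ and $N$ is a fixed regular Radon norm. Then $E=\|x-y\|^2/2$.

In the second case, $N^2=\xi\cdot G(y)\xi$ with $G$ positive definite and $C^2$. Equation (3) reads $\partial_kG_{ij}+\partial_jG_{ik}=2\partial_iG_{jk}$, so $\partial_iG_{jk}$ is totally symmetric. As $C$ is convex, $G=\nabla^2F$ for some $F$, and $E=B_F$ by Taylor's formula.

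*Step 2.* In the first case the integral curves in d) are straight. Any $x\ne y$ lies on the curve through $y$ belonging to $g=\ell(x-y)$. Hence $\alpha\parallel\ell(x-y)=\nabla_xE$.

In the second case $Gw\parallel g$, so along each integral curve $p$ moves on a line of direction $g$. Suppose Condition 4 holds, and take $g=\alpha(x,y)$. Distinct curves in $\boldsymbol T(y,g)$ occupy disjoint open intervals of data values, so there is only one curve. It contains $x$ and $y$. Hence $\alpha\parallel p(x)-p(y)=\nabla_xE$.

For $n\ge3$ we reach the same conclusion without Condition 4. Fix $y$, and let $x\ne y$ and $0\ne v\perp\alpha(x,y)$. Near $x$, the set $\boldsymbol T(y,Rv)$ is a hypersurface with normal $Hv\ne0$. By (1), $\beta(x+tv,x)$ is normal to it, so $Hv\parallel G(x)v$. Every vector of $\alpha^\perp$ is thus an eigenvector of $G^{-1}H$, necessarily with a common eigenvalue $\lambda>0$. Since $H-\lambda G$ is symmetric,
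$$\partial_j\alpha_i=\lambda G_{ij}+\sigma\alpha_i\alpha_j,\tag{8}$$
where $\lambda$ and $\sigma$ are $C^1$ functions of $x$.

Put $a=\nabla\lambda-\lambda\sigma\alpha$. Differentiate (8) in $x_k$, antisymmetrize in $j$ and $k$, and contract the index $i$ with $v\in\alpha^\perp$. The result is $a_k(Gv)_j=a_j(Gv)_k$. As $\dim\alpha^\perp\ge2$, we get $a=0$. Now (8) gives $\partial_j(\alpha_i/\lambda)=G_{ij}$. Hence $\alpha/\lambda=p(x)-q$ on the connected set $C\setminus\{y\}$, with $q$ constant. Letting $x\to y$ along $\boldsymbol T(y,g)$ shows that $p(y)-q\parallel g$ for every $g$. Therefore $q=p(y)$.

*Step 3.* By (6), $\Gamma\parallel\nabla_xE$ everywhere off the diagonal. Suppose that $\Gamma(x,y)=\gamma\ne0$. By (7), a relatively open piece of a level set of $E(x,\cdot)$ lies in the set $\{z:\nabla_xE(x,z)\parallel\gamma\}$. Near $y$ this set is a straight segment in the first case, and the preimage of one under $p$ in the second. In both cases $E(x,\cdot)$ is strictly monotone along it, a contradiction. So $\Gamma=0$, and $D$ is equivalent to $E$.

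For the converse, let $x,T,R$ be as in (1), with $T\ne x$ and $R\neq x$. It suffices to find a path from $x$ to $T$ along which the model distance from $R$ increases.

In case 1), the vector $g=p(T)-p(x)$ is orthogonal to $V$ by (2). By Condition 4, the path $z(t)=p^{-1}(p(x)+tg)$, $0\le t\le1$, exists in $C$. For $t>0$,
$$\frac d{dt}B_F(R,z(t))=(z(t)-R)\cdot g=(z(t)-x)\cdot g>0.$$

In case 2), $V$ is a line, and $\boldsymbol T(P,V)$ is a straight segment whose direction is Birkhoff orthogonal to $V$. By symmetry, $R-x$ is Birkhoff orthogonal to $T-x$. Hence the distance from $R$ increases along the segment from $x$ to $T$. Q.E.D.

*Remark:* In the necessity proof, Condition 4 served only to join $x$ to $y$ by an integral curve. This is always possible when $x$ is close to $y$. Without Condition 4, the planar dichotomy therefore still holds on a neighborhood of the diagonal. We do not know whether it then extends to all pairs.

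*Example 1:* The positive distributions on three letters form an open triangle. In the plane of their differences, use polar coordinates with axis along $(1,-1,0)$. For $0<\epsilon<1/6$, consider the curve with polar angle $\theta(t)=t+\epsilon\sin6t$ and radius given by
$$\log r(t)=\int_0^t\tan(2\epsilon\sin6\tau)\,(1+6\epsilon\cos6\tau)\,d\tau .$$
The function $r$ is even and has period $\pi/3$, so the curve is closed and has the symmetries of a regular hexagon. Since $d\log r/d\theta=\tan(2\epsilon\sin6t)$, the tangent at parameter $t$ has direction $\theta(t+\pi/2)$. The curvature is therefore positive. Since $\theta(t+\pi)=\theta(t)+\pi$, Birkhoff orthogonality is symmetric. The curve is not an ellipse, because it has sixfold symmetry and is not a circle.

The squared norm with this unit circle is a convex, symmetric, projective distortion that is invariant under permutations of the letters. It is not equivalent to a Bregman distance, since that would make the norm Euclidean by comparison of the gradients in $y$. By Theorem 1, no such example satisfying Conditions 1–3 exists on four or more letters.

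*Example 2:* Let $\|\cdot\|$ be a non-Euclidean regular Radon norm. On the upper half-plane put
$$N(y,\xi)^2=y_2^{-3}\,\|(y_2\xi_1-y_1\xi_2,\ \xi_2)\|^2 .$$
Each $N(y,\cdot)$ is a non-Euclidean Radon norm, and it varies with $y$. Equation (3) holds: its component along $\xi$ is an identity, and its first component follows from $\partial_\xi(y_2\xi_1-y_1\xi_2)=0$. Thus the Planar Lemma does not follow from b) and c) alone.

The only symmetric projective distortions found in [1] are mean-square distortions. The general statement is as follows.

*Theorem 2:* Let $D$ be symmetric and projective, and let it satisfy Conditions 1–3, and Condition 4 if $n=2$. Then $D$ is equivalent to $\|x-y\|$, where the norm is Euclidean if $n\ge3$ and Radon if $n=2$.

*Proof:* Only the Bregman case needs attention. From $\alpha(x,y)=\beta(y,x)$ we get $p(x+t\xi)-p(x)\parallel G(x)\xi$. The terms of order $t^2$ give $\nabla^3F(x)[\xi,\xi,\cdot]\parallel G(x)\xi$. The cubic form $\nabla^3F(x)[\xi,\xi,\xi]$ is therefore constant on the ellipsoid $\xi\cdot G(x)\xi=1$. Being odd, it vanishes, and $F$ is quadratic. Q.E.D.

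## IV. Geometric Consequences of Directed Orthogonality

Two further properties accompany directed orthogonality in [1]. The *principle of iterated information* says that, when the data are revised, the old solution may replace the prior. The *triangle equality* says that
$$D(R,P)=D(R,x)+D(x,P)\qquad\text{for }x\in\boldsymbol T(P,V),\ R\in(x+V)\cap C.$$
The first survives in general. The second can fail in a way that no rescaling repairs.

*Theorem 3:* Let $D$ be projective and satisfy Conditions 1–3, and Condition 4 if $n=2$.

a) If $Q\in\boldsymbol T(P,V)$, then $\boldsymbol T(Q,V)=\boldsymbol T(P,V)$.

b) If $D$ is equivalent to a non-Euclidean Radon norm, then $D$ violates the triangle equality.

*Proof:* In the Bregman case, $\boldsymbol T(P,V)=\{x:p(x)-p(P)\perp V\}$. In the Radon case, with $V$ a line, $\boldsymbol T(P,V)$ is the part in $C$ of a line through $P$ whose direction depends only on $V$. This proves a).

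For b), fix $x$. For $y$ near $x$ and small $\xi$ we have $D(y+\xi,y)=\varphi(\|\xi\|)$ with $\varphi$ strictly increasing, because these pieces of the level sets are connected. Let $u$ be Birkhoff orthogonal to $v$, both small. Take $P=x-u$, $V=Rv$, and $R=x\pm v$. The triangle equality would give
$$\varphi(\|u\pm v\|)=\varphi(\|v\|)+\varphi(\|u\|).$$
Then $\|u+tv\|^2$ is even in $t$, so the third derivative of $\|\cdot\|^2$ at $u$ in the direction $v$ vanishes. By homogeneity, that derivative also vanishes whenever one of its arguments is $u$. It is therefore zero at every $u\neq0$, and the norm is Euclidean. Q.E.D.

## V. Extension to Function Spaces

Let $C$ now be a convex subset of a real vector space. Assume that its affine hull has dimension at least three, possibly infinite, and that every line in the affine hull meets $C$ in an open interval or not at all. Examples are the positive continuous functions on a compact domain, and those among them with integral one.

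A *slice* is a nonempty intersection of $C$ with an affine subspace of its hull, of finite dimension at least three. If $D$ satisfies Conditions 1–3 on every slice, then the directional derivative $\alpha(x,y)$ is a linear functional. We put $\alpha(y,y)=0$.

*Theorem 4:* Let $D$ satisfy Conditions 1–3 on every slice. Suppose that (1) holds for every prior and every pair of constraints chosen among the functionals $\alpha(x,y)$. Then there is a function $F$ on $C$ such that $D$ is equivalent to $B_F$ on every slice.

*Proof:* We first show that $D$ is projective on each slice. Let $x,T,R,P,V$ be as in (1) for the restricted problem. Choose the constraints $g_1=\alpha(x,P)$ and $g_2=\alpha(T,P)$. Both $x$ and $T$ are solutions in all of $C$ for these constraints and the prior $P$, each for its own data. Both constraints vanish on $V$, so $R$ has the same data as $x$. The hypothesis gives $D(R,x)\le D(R,T)$.

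By Theorem 1, $D$ is equivalent on each slice to a Bregman distance. That distance is unique up to a constant factor. Indeed, if the Hessians $G$ and $\tilde G$ both serve, then comparing gradients in $y$ gives $\tilde G=\lambda(y)G$. Symmetry of the third derivatives gives $G_{ij}\partial_k\lambda=G_{ik}\partial_j\lambda$, so $\lambda$ is constant.

Fix distinct points $x_0,y_0$. On each slice containing them, normalize the Bregman distance by $B(x_0,y_0)=1$. Any two such slices lie in a third, so these functions fit together. Take $F=B(\cdot,y_0)$. Q.E.D.

No existence theorem for solutions is needed here, because the constraints are chosen to suit the points.

## VI. Summary

We have classified the projective distortions without assuming an integral form or any differentiability on the diagonal. Under Conditions 1–3, in dimension three or more and in function spaces, they arise only by the kind of rescaling noticed in [1], applied locally to a possibly nonseparable Bregman distance. In the plane, with Condition 4, the Radon norms supply the only other examples, and the two families cannot be mixed. Distortions that are less smooth off the diagonal are not covered by the classification.

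## Appendix I. Proof of the Fundamental Lemma

*a) The direction fields.* Fix $y$ and $g\ne0$. For small $\epsilon$, the map $\theta\mapsto\alpha(y,y-\epsilon\theta)$ on the unit sphere has positive inner product with $\theta$. It has degree one and so takes every direction. Hence $y\in\boldsymbol T(P,g)$ for some $P\ne y$.

For any such $P$, Condition 3 and the implicit function theorem show that $\boldsymbol T(P,g)$ is, near $y$, a $C^2$ curve parametrized by $g\cdot x$. Let $w$ be its tangent at $y$, with $g\cdot w=1$. By (1),
$$\beta(R,y)\cdot w=0\qquad\text{for }R\in(y+g^\perp)\cap C,\ R\ne y.\tag{A1}$$

Fix $\xi\ne0$, and let $W$ be the span of all the tangents so obtained from vectors $g\perp\xi$. Then $W+R\xi=R^n$. Otherwise some $g\ne0$ would be orthogonal to both $W$ and $\xi$, contradicting $g\cdot w=1$. By (A1), the nonzero vector $\beta(y+t\xi,y)$ annihilates $W$. So $W$ is a hyperplane not containing $\xi$, and
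$$\nu(y,\xi)=\frac{\beta(y+t\xi,y)}{\beta(y+t\xi,y)\cdot\xi}$$
is well defined and independent of $t\ne0$. It is $C^2$, with $\nu\cdot\xi=1$ and $\nu(y,t\xi)=\nu(y,\xi)/t$ for all real $t\ne0$.

Along any ray from $x$, the function $D(x,\cdot)$ starts at zero and has nonvanishing derivative, so it increases. Thus $\beta(x,y)$ is a negative multiple of $\nu(y,x-y)$.

The tangent $w$ satisfies
$$g\cdot w=1,\qquad\nu(y,\xi)\cdot w=0\quad\text{for all nonzero }\xi\perp g.\tag{A2}$$
The difference of two solutions of (A2) is a vector $\xi\perp g$ with $\nu(y,\xi)\cdot\xi=0$ unless $\xi=0$. So the solution $w(y,g)$ is unique. Locally it solves a nonsingular subsystem of $n$ of these equations, with vectors $\xi\perp g$ depending smoothly on $g$. Hence it is $C^2$.

Thus $\boldsymbol T(P,g)$ is an integral curve of $w(\cdot,g)$ near each of its points other than $P$. The same is true near $P$. Indeed, $D(\cdot,P)$ has a positive minimum on each small sphere about $P$, so solutions exist for data near $g\cdot P$ and tend to $P$. The differential equation then holds at $P$ by continuity. Since $\boldsymbol T(P,g)$ is closed in $C$, it is a union of maximal integral curves. In particular, if $\phi_s$ is the flow of $w(\cdot,g)$, then
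$$\alpha(\phi_s(y),y)\parallel g\qquad(s\ne0).\tag{A3}$$

*b) The shape of small spheres.* For small $c>0$, define $r_c(x,\theta)>0$ by $D(x,x-r_c\theta)=c$. As $c\to0$, $r_c\to0$ uniformly on compact subsets of $C\times(R^n\setminus\{0\})$. Implicit differentiation gives
$$(\log r_c)'=-\nu(x-r_c\theta,\theta).$$
Fix $e\ne0$ and put $h_c(x)=\log r_c(x,e)$. Then, locally uniformly,
$$h_c(x)-\log r_c(x,\theta)\ \longrightarrow\ u(x,\theta):=\int_e^\theta\nu(x,\eta)\cdot d\eta .$$
In particular the integral is independent of the path. So $u$ is $C^2$ and $u'=\nu$.

The function $\exp u$ is positively homogeneous of degree one, because $\nu\cdot\theta=1$. It is even, because $u(x,-\theta)-u(x,\theta)$ has zero gradient and is odd. Finally, locally uniformly in $x$,
$$u(x,x-y)=h_c(x)+o(1)\qquad\text{when }D(x,y)=c\to0.\tag{A4}$$

*c) The size of small spheres.* Take a segment $x=x_0+\tau v$, $0\le\tau\le1$, in $C$, and a nonzero $g\perp v$. Write $w=w(x,g)$, $y=\phi_{-s}(x)$, and $\xi=(x-y)/s$. Then $\xi\to w$ as $s\to0$, uniformly in $\tau$.

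The derivative of $D(x,y)$ in $s>0$ is a positive multiple of $\nu(y,\xi)\cdot w(y,g)$, which tends to one. For small $c$, the equation $D(x,y)=c$ therefore defines a $C^1$ function $s=s_c(\tau)>0$, and $s_c\to0$ uniformly.

Differentiate $D(x,y)=c$ in $\tau$. By (A3), $\alpha\cdot v=0$, so $\beta\cdot dy/d\tau=0$. That is,
$$\frac{ds}{d\tau}=\frac{\nu(y,\xi)\cdot d\phi_{-s}(x)v}{\nu(y,\xi)\cdot w(y,g)}.\tag{A5}$$
The right side tends uniformly to $\nu(x,w)\cdot v$, while $s$ tends uniformly to zero. So $\nu(x,w)\cdot v=0$. This holds for every $x$ and every $v\perp g$. Since $\nu(x,w)\cdot w=1=g\cdot w$, we conclude that
$$\nu(x,w(x,g))=g.\tag{A6}$$

We now expand (A5) one order further. We have
$$y=x-sw+o(s),\qquad\xi=w-\tfrac s2\,\partial_ww+o(s),\qquad d\phi_{-s}v=v-s\,\partial_vw+o(s).$$
Differentiating (A6) along $w$ gives $\partial_w\nu+\nu'\partial_ww=0$. Hence
$$\nu(y,\xi)=g-\tfrac s2\,\partial_w\nu+o(s).$$
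Also $g\cdot v=0$ and $g\cdot\partial_vw=0$. Therefore, uniformly,
$$\frac{d\log s_c}{d\tau}\ \longrightarrow\ -\tfrac12\,\partial_w\nu(x,w)\cdot v .$$

By (A4), $h_c(x)=\log s_c+u(x,w)+o(1)$. The derivative of $u(x,w(x,g))$ in $\tau$ is $\partial_vu+g\cdot\partial_vw=\partial_vu$. Consequently
$$h_c(x_0+v)-h_c(x_0)\ \longrightarrow\ \int_0^1\big[\partial_vu-\tfrac12\partial_w\nu\cdot v\big]\,d\tau .$$
So, after subtraction of its value at one fixed point, $h_c$ converges on $C$ to a function $h$ with
$$\partial_vh(x)=\partial_vu(x,w)-\tfrac12\,\partial_w\nu(x,w)\cdot v\qquad(w=w(x,g),\ v\perp g).\tag{A7}$$
The right side is $C^1$ in $x$, so $h$ is $C^2$.

*d) The norms.* Put $N=\exp(u-h)$, so that $\ell=N^2\nu$. Both are $C^2$, and assertion a) of the lemma holds.

Since $g\cdot w>0$, the map $g\mapsto w(x,g)$ takes every direction. By homogeneity it maps onto $R^n\setminus\{0\}$. By (A6) it is a diffeomorphism with inverse $\nu(x,\cdot)$. This completes assertion d). Taking $g=\nu(y,\eta)$ in (A2) gives assertion b).

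Let $N(x,\theta)=1$ and $g=\nu(x,\theta)$. At a maximizer of $g$ on the set $\{N\le1\}$, we have $N=1$ and $\nu$ is a positive multiple of $g$. So the maximizer is $\theta$. The unit ball thus has a supporting hyperplane at every boundary point, and $N(x,\cdot)$ is a norm. The map $\ell(x,\xi)=\nu(x,\xi/N^2)$ is a diffeomorphism in $\xi$. Hence the semidefinite matrix $\ell'$ is positive definite.

Finally, (A7) says that $2\partial_v\log N=\partial_\xi\nu\cdot v$ whenever $\nu(x,\xi)\cdot v=0$. This is the component of (3) along such $v$. The component along $\xi$ follows from $\ell\cdot\xi=N^2$. This proves assertion c). Q.E.D.

## Appendix II. Proof of the Planar Lemma

For $z\in C$ and nonzero vectors $\xi,b$, put
$$A(z,\xi,b)=\ell(z,\xi)\cdot b,\qquad A^*(z,\xi,b)=\ell(z,b)\cdot\xi .$$
These $C^2$ functions have the same zero set $Z$, on which neither gradient vanishes. Hence $A=\omega A^*$ for a $C^1$ function $\omega$, and $dA=\omega\,dA^*$ on $Z$. At a point of $Z$, the vectors $\xi$ and $b$ form a basis. Equation (3) gives
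$$\partial_\xi A=\partial_bN(z,\xi)^2,\qquad\partial_bA^*=\partial_\xi N(z,b)^2.\tag{B1}$$

*a) The obstruction.* We show that
$$\partial_\xi\omega\;\partial_\xi A^*=0\quad\text{on }Z.\tag{B2}$$
Let $(x,w,b)\in Z$ and $g=\nu(x,w)$, so that $w=w(x,g)$ and $g\perp b$. For small $s$ of either sign, put $y=\phi_{-s}(x)$ and $\xi=(x-y)/s$.

By (3), $\partial_b\ell(z,b)\cdot v=\partial_v\ell(z,b)\cdot b$ for all $v$. In the plane this says that $\ell(\cdot,b)$ is curl-free. It is therefore the gradient of a function on $C$, and by (A2) that function is constant along the flow. Integrating along the chord from $y$ to $x$ gives
$$\int_0^1A^*(y+ts\xi,\xi,b)\,dt=0.\tag{B3}$$
On the other hand, $\alpha(x,y)\cdot b=0$ by (A3). So (5) and (6) give
$$-\Gamma(x,y)\cdot b=s\int_0^1(\omega A^*)(y+ts\xi,\xi,b)\,dt.\tag{B4}$$

In what follows, derivatives are evaluated at $(x,w,b)$. By (B3), along the chord
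$$A^*=s\big(t-\tfrac12\big)\partial_wA^*+o(s).$$
Similarly, $\omega$ differs from its value at $t=\frac12$ by $s(t-\frac12)\partial_w\omega+o(s)$. The constant part of $\omega$ contributes nothing to (B4), again by (B3). Hence
$$-\Gamma(x,y)\cdot b=\frac{s^3}{12}\,\partial_w\omega\,\partial_wA^*+o(|s|^3).\tag{B5}$$

Now $E(x,y)=s^2N(x,w)^2/2+o(s^2)$. For small $c$ there are thus $s_+>0>s_-$ at which $E(x,y)=c$, and $s_-/s_+\to-1$ as $c\to0$. The function $E(x,\cdot)$ increases along rays from $x$, so its small level sets are connected curves. By (7), the left side of (B5) has the same value at $s_+$ and $s_-$. The leading term on the right is odd in $s$, so its coefficient vanishes. This proves (B2).

*b) Evaluation of the obstruction.* Suppress $z$ where convenient, and put
$$m(\xi,b)=b\cdot\ell'(\xi)b,\qquad K(\xi,b)=b\cdot\ell''(\xi)[b,b],\qquad Q=\frac{m(\xi,b)}{N(b)^2}.$$
The function $Q$ is $C^1$ and positive. At a point of $Z$,
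$$A(\xi+tb,b)=t\,m(\xi,b)+\tfrac{t^2}2K(\xi,b)+o(t^2),\qquad A^*(\xi+tb,b)=t\,N(b)^2,\tag{B6}$$
$$A(\xi,b+t\xi)=t\,N(\xi)^2,\qquad A^*(\xi,b+t\xi)=t\,m(b,\xi)+\tfrac{t^2}2K(b,\xi)+o(t^2).\tag{B7}$$
By (B6), $\omega=Q$ on $Z$. Hence there is a scalar function $\rho$ on $Z$ with
$$d\omega-dQ=\rho\,dA\quad\text{on }Z.\tag{B8}$$

Two derivatives of $Q$ vanish on $Z$. The first is its gradient in $b$. Along $b$ this follows from homogeneity. Along $\xi$ it follows from $\xi\cdot\ell'(\xi)b=A=0$ and $\ell(b)\cdot\xi=A^*=0$.

The second is $\partial_\xi Q$. In the first identity of (B1), replace $\xi$ by $\xi+tb$ and differentiate at $t=0$. This gives $\partial_bA+\partial_\xi m(\xi,b)=2\partial_bA$. On $Z$ we therefore have
$$\partial_\xi m(\xi,b)=\partial_bA=\omega\,\partial_bA^*=Q\,\partial_\xi N(b)^2,$$
which says that $\partial_\xi Q=0$.

It follows from (B8) that $\partial_\xi\omega=\rho\,\partial_\xi A$. Thus (B2) becomes
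$$\rho\,(\partial_\xi A)^2=0\quad\text{on }Z.\tag{B9}$$
Evaluating (B8) along the two variations in (B6) and (B7) gives
$$\rho=-\frac{K(\xi,b)}{2N(b)^2\,m(\xi,b)}=-\frac{\omega\,K(b,\xi)}{2N(\xi)^2\,m(b,\xi)}.\tag{B10}$$

By homogeneity, the symmetric tensor $\ell''(z,\xi)$ vanishes when one of its arguments is $\xi$. So on $Z$ it is zero exactly when $K(\xi,b)=0$. Define the open set
$$U=\{(z,\xi):\ell''(z,\xi)\ne0\}.$$
Let $(z,\xi,b)\in Z$ with $(z,\xi)\in U$. By (B10), $(z,b)\in U$ as well, and $\rho\ne0$ at both $(z,\xi,b)$ and $(z,b,\xi)$. Applying (B9) at these two points gives $\partial_\xi A=0$ and $\partial_bA^*=0$. Hence $\nabla_zA=0$ at $(z,\xi,b)$.

*c) Rigidity.* On $U$, every derivative $\partial_v\nu(z,\xi)$ is now orthogonal to $b$. It is also orthogonal to $\xi$, since $\nu\cdot\xi=1$. So $\nabla_z\nu=0$ on $U$. As $\nu=(\log N)'$, the vector $\nabla_z\log N$ is locally independent of $\xi$ there. By (B1) this vector is orthogonal to $b$, and the direction of $b$ varies with $\xi$. Therefore $\nabla_zN=0$ on $U$.

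If $U$ is empty, then $N(z,\cdot)^2$ is a quadratic form for every $z$, which is the first alternative of the lemma.

Suppose that $U$ is not empty. On $U$, the tensor $\ell''$ is locally independent of $z$. For fixed $\xi$, the set of $z$ at which $\ell''(z,\xi)$ has a given nonzero value is thus both open and closed in $C$. Hence $U=C\times U_0$ for a nonempty open cone $U_0$. The matrix $\ell'(z,\xi)$ is independent of $z$ for $\xi\in U_0$, and by continuity for nonzero $\xi\in\overline{U_0}$.

Any other $\xi\neq0$ can be rotated until it first meets $\overline{U_0}$, say at $\xi_0$. Along the way $\ell''=0$, so $\ell'(z,\xi)=\ell'(z,\xi_0)$, which is independent of $z$. Since $N^2=\xi\cdot\ell'\xi$, the norm does not depend on $z$. Q.E.D.
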